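# The Number of Cut-offs Needed for Uniform Consistency of Location-adaptive Fourier Series Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Nolan and Marron (1989) showed that the Fourier series estimator of a continuous density of bounded variation is uniformly consistent for any data-based or location-dependent cut-off between $L_n\to\infty$ and $U_n=o(n/\log n)$. We determine when bounded variation can be dropped. Some rule using at most $k_n$ different cut-offs from this range is uniformly consistent for every continuous density on the circle if and only if $\liminf U_n/L_n>1$ and $k_n$ is at least of order $(\log L_n)^{2/3}$. Otherwise, for a generic continuous density, even a rule that knows the density has unbounded error. If the cut-offs must be listed in advance, the threshold is $(\log L_n)^2$. The smaller threshold is attained by a median of randomly truncated estimators. For cubical sums in $d$ dimensions, with $U_n^d=o(n/\log n)$, the exponents are $2d/(2d+1)$ and $2d$.

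## 1. Introduction

The smoothing parameter of a density estimator can be chosen from the data, and it can vary with location. Nolan and Marron (1989) handled both possibilities by proving consistency uniformly over a range of parameters. For kernels, Einmahl and Mason (2005) added rates of convergence. There the approach covers every uniformly continuous density, and all choices within the range are consistent.

The Fourier series estimator is different. For it, Nolan and Marron (Sect. 4.3) also assume bounded variation, which makes every partial sum of high order a good approximation. Tapering the coefficients would remove this assumption, but would change the estimator. We ask whether selection of the cut-off can remove it, and how much freedom the selection needs. Freedom is measured by the number $k$ of different cut-offs in use, so that $k=1$ is an ordinary automatic estimator.

The closest earlier results come from Fourier analysis. Menshov (1944) found a continuous function with no uniformly convergent subsequence of partial sums; see Busko (1970) and Oskolkov (1972) for refinements. This concerns $k=1$. Work on summability with gaps concerns averages over a list of cut-offs fixed in advance. For a convex sequence $m_j$, the averages of the corresponding partial sums converge uniformly for every continuous function exactly when $\log m_j=O(\sqrt j)$. This is due to Salem (1955), Zagorodnii and Trigub (1979) and Carleson (1983); see Gát (2019) for an account and Kuznetsova (1993) for related multivariate work. Our upper bound for fixed lists is an estimate of that familiar kind. Goolish and Strichartz (2018) studied averages over random lists numerically.

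We allow the list to depend on the density, and the choice from the list to be arbitrary at each point. We know of no earlier result that gives the resulting threshold. The lower bound requires one density that defeats all short lists, each at a single point where all of its members fail together. The construction develops the method of random sums and repeated truncation of de Leeuw, Kahane and Katznelson (1977), and is close in purpose to the plank theorem of Nazarov (1998). Those results assume orthogonality or a Bessel inequality, which is not available when cut-offs cluster. The upper bound uses the standard device of taking a median of randomized approximations; see Pan, Goda and Kritzer (2025) for a recent use with lattice rules.

Section 2 describes the rules and Sect. 3 states the results. Section 4 derives the statistical theorems from a theorem on partial sums, which is proved in Sect. 5.

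## 2. Examples of Selection Rules

Let $\xi_1,\xi_2,\ldots$ be independent observations from a continuous density $p$ on the torus $\mathbf T^d=[-\frac12,\frac12)^d$. Write $|t|=\max_l|t_l|$, and $\|\cdot\|$ for the supremum norm. Define

$$D_m(t)=\prod_{l=1}^d\frac{\sin(2m+1)\pi t_l}{\sin\pi t_l},\qquad S_mf=D_m*f,\qquad \hat p_m(x)=n^{-1}\sum_{i=1}^nD_m(x-\xi_i).$$

Each factor of $D_m$ is bounded in absolute value by $\min(2m+1,1/(2|t_l|))$. Let $E_N(f)$ be the uniform distance from $f$ to the trigonometric polynomials of degree at most $N$ in each variable.

Let $\mathcal M(N,U,k)$ be the collection of nonempty sets of at most $k$ integers in $[N,U]$. We call these sets *lists*. A *rule* chooses a list $\hat M$ and, for each $x$, a cut-off $\hat m(x)\in\hat M$. Both choices may depend on the data and on independent randomization. A sequence of rules is *universally consistent* if, for every continuous density $p$,

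$$\sup_x|\hat p_{\hat m(x)}(x)-p(x)|\to0\quad\text{almost surely.}$$

(2.1) Automatic rules. Here $k=1$. Cross-validation is an example.

(2.2) Rules with a fixed list. The list is nonrandom, and only the local choice uses the data.

(2.3) The median rule. Fix $0<\omega\le1$ and an odd $k\le\omega N/2$. Put $w=\lfloor\omega N/2k\rfloor$ and

$$I_i=\{N+(2i-2)w,\ldots,N+(2i-1)w-1\},\qquad i=1,\ldots,k.$$

A list with one member $m_i$ in each $I_i$ is *stratified*. It lies in $[N,(1+\omega)N]$, and its members are at least $w\ge\omega N/4k$ apart. In a *random stratified list* the $m_i$ are independent and uniform on the $I_i$. The median rule draws such a list, independently of the data, and reports $\operatorname{med}_i\hat p_{m_i}(x)$.

## 3. Statement of Results

**(1) Theorem.** *Let $L_n\le U_n$ and $k_n$ be positive integers, with $L_n\to\infty$ and $n/(U_n^d\log n)\to\infty$. Consider the conditions*

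(i) $\liminf U_n/L_n>1$,

(ii) $\liminf k_n/(\log L_n)^{2d/(2d+1)}>0$,

(iii) $\liminf k_n/(\log L_n)^{2d}>0$.

(a) *There is a universally consistent sequence of rules with lists in $\mathcal M(L_n,U_n,k_n)$ if and only if* (i) *and* (ii) *hold. If either fails, then for all $p$ in a dense $G_\delta$ subset of the continuous densities, with the supremum norm,*

$$\limsup_{n}\ \min_{M\in\mathcal M(L_n,U_n,k_n)}\ \sup_x\ \min_{m\in M}|\hat p_m(x)-p(x)|=\infty\quad\textit{almost surely.}$$

(b) *There is such a sequence with nonrandom lists if and only if* (i) *and* (iii) *hold. If either fails, then for any nonrandom lists $M_n\in\mathcal M(L_n,U_n,k_n)$ the same divergence holds generically with $M=M_n$.*

In particular, no bounded number of cut-offs is enough. The gap between (ii) and (iii) can be closed by randomization alone.

**(2) Theorem.** *For each large $N$ draw one random stratified list $M(N)$, with $\omega=1$ and $k$ the least odd integer above $(\log N)^{2d/(2d+1)}$. If $L_n\to\infty$ and $n/(L_n^d\log n)\to\infty$, then the median rule with list $M(L_n)$ is universally consistent.*

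The quantitative results involve

$$\Lambda(N,k)=1+\frac{(\log N)^d}{k^{d+1/2}},\qquad \Lambda^*(N,k)=1+\frac{(\log N)^d}{k^{1/2}}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$, and on $\omega$ or $s$ where these appear.

For $s>0$, let $\mathcal P_s$ be the class of densities with $\|p\|\le2$ and $E_j(p)\le j^{-s}$ for all $j\ge1$. Let $\mathcal R_n(N,k)$ be the infimum, over rules with lists in $\mathcal M(N,2N,k)$, of $\sup_{p\in\mathcal P_s}\mathbf E\sup_x|\hat p_{\hat m(x)}(x)-p(x)|$.

**(3) Theorem.** *If $N\ge C$ and $N^d\log N\le n$, then*

$$\mathcal R_n(N,k)\asymp N^{-s}\Lambda(N,k)+(N^d\log N/n)^{1/2}.$$

The best such $N$ gives the order $(\log n/n)^{s/(2s+d)}\Lambda(n,k)^{d/(2s+d)}$. So rules confined to one nonrandom octave attain the usual minimax rate $(\log n/n)^{s/(2s+d)}$ exactly when $k$ is at least of order $(\log n)^{2d/(2d+1)}$.

All three theorems rest on the next one. For a list $M$ put

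$$b(f,M)=\sup_x\min_{m\in M}|S_mf(x)|.$$

**(4) Theorem.** *Let $2\le N\le U$ and $k\ge1$ be integers.*

(a) *There is a trigonometric polynomial $f$, of degree at most $2U$ and with $\|f\|\le1$, such that $b(f,M)\ge c\Lambda(N,k)$ for every $M\in\mathcal M(N,U,k)$.*

(b) *For each $M\in\mathcal M(N,U,k)$ there is such a polynomial with $b(f,M)\ge c\Lambda^*(N,k)$.*

(c) *If $U/N\le1+2^{-3J}$ for an integer $J$ with $C\le J\le\frac12\log_2N$, there is such a polynomial with $|S_mf(0)|\ge cJ^d$ for $N\le m\le U$.*

(d) *Let $k\le\omega N/2$ be odd and let $f$ be continuous. Every stratified list satisfies*

$$\Big\|k^{-1}\sum_i(S_{m_i}f-f)^2\Big\|^{1/2}\le C\Lambda^*(N,k)E_N(f).$$

*With probability at least $1-N^{-2}$, a random stratified list satisfies*

$$\big\|\operatorname{med}_i|S_{m_i}f-f|\,\big\|\le C\Lambda(N,k)E_N(f).$$

For other values of $k$ we apply (d) with the largest odd integer not exceeding $\min(k,\omega N/2)$. This changes $\Lambda$ and $\Lambda^*$ by bounded factors. Thus, for $U\ge2N$ and $M$ ranging over $\mathcal M(N,U,k)$,

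$$\sup_{\|f\|\le1}\min_Mb(f,M)\asymp\Lambda(N,k),\qquad \min_M\sup_{\|f\|\le1}b(f,M)\asymp\Lambda^*(N,k).$$

For $k=1$ both are the order of the Lebesgue constant.

Informally, the exponent $2/3$ arises as follows. Take $d=1$. By oscillating over $J$ dyadic scales around a point, a bounded function can make $k$ given partial sums as large as $J/\sqrt k$ there. It needs to know each cut-off to about $J$ binary digits, so about $2^{Jk}$ different patterns are required. There is room for only a power of $N$ of them. Hence $J\asymp(\log N)/k$.

## 4. Applications to Density Estimation

### 4.1. The Variance Component

Put $W_n(U)=\max_{m\le U}\|\hat p_m-S_mp\|$, with $U\ge2$. We bound this directly, since $\int|D_m|$ is unbounded. For $m\le U$, the variable $D_m(x-\xi_i)$ is bounded by $(2U+1)^d$ and has variance at most $\|p\|(2U+1)^d$. A polynomial of degree at most $U$ attains half its norm on a fixed grid of $CU^d$ points. Bernstein's exponential inequality therefore gives

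$$\mathbf P\{W_n(U)>\varepsilon\}\le CU^{d+1}\exp\Big(-\frac{cn\varepsilon^2}{U^d(\|p\|+\varepsilon)}\Big).$$

So $W_n(U_n)\to0$ almost surely in Theorem 1, and $W_n(2L_n)\to0$ almost surely in Theorem 2. In Theorem 3, $\mathbf EW_n(2N)\le C\sigma$, where $\sigma=(N^d\log N/n)^{1/2}$.

### 4.2. Consistent Rules

Suppose $U\ge(1+\omega)N$ and $N$ is large. Let $\tilde p$ be the average of the $\hat p_m$ over a nonrandom stratified list of the largest permitted size. For this size $\Lambda^*$ is bounded, so Theorem 4(d) gives $\|\tilde p-p\|\le CE_N(p)+W_n(U)$.

Choose $\hat M\in\mathcal M(N,U,k)$ to minimize $\sup_x\min_{m\in M}|\hat p_m(x)-\tilde p(x)|$, and let $\hat m(x)$ attain the inner minimum. Compare $\hat M$ with a list that satisfies the second bound in Theorem 4(d) for $f=p$. This gives

$$\sup_x|\hat p_{\hat m(x)}(x)-p(x)|\le C\Lambda(N,k)E_N(p)+3W_n(U).$$

The same local choice from a nonrandom stratified list gives this bound with $\Lambda^*$ in place of $\Lambda$. Since $E_N(p)\to0$, we have the sufficiency in Theorem 1 and the upper bound in Theorem 3.

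In Theorem 2, $\Lambda(N,k)$ is bounded. By Theorem 4(d) and the Borel–Cantelli lemma, $\operatorname{med}_{m\in M(N)}S_mp\to p$ uniformly, almost surely. Replacing $S_mp$ by $\hat p_m$ moves the median by at most $W_n(2N)$. This proves Theorem 2.

### 4.3. Inconsistency

In part (a) of Theorem 1 let $\beta_n(f)$ be the minimum of $b(f,M)$ over $\mathcal M(L_n,U_n,k_n)$. In part (b) let $\beta_n(f)=b(f,M_n)$. If one of the required conditions fails, Theorem 4(a), (b) or (c) supplies continuous $f_n$ with $\|f_n\|\le1$ and $\limsup\beta_n(f_n)=\infty$.

Each $\beta_n$ is continuous, so the set of densities with $\sup_{n\ge j}\beta_n(p)>j$ is open. To see that it is dense, take a strictly positive polynomial density $q$ and a small $\eta>0$. Then $q+\eta(f_n-\int f_n)$ is a density within $2\eta$ of $q$. Once $L_n$ exceeds the degree of $q$, its value of $\beta_n$ is at least $\eta\beta_n(f_n)-\|q\|-\eta$.

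By Baire's theorem, $\limsup\beta_n(p)=\infty$ on a dense $G_\delta$ set. Since $|\hat p_m-p|\ge|S_mp|-\|p\|-W_n(U_n)$, Theorem 1 follows.

### 4.4. The Lower Bound for the Risk

Take $f$ from Theorem 4(a) with $U=2N$, and put $\eta=4^{-s}/2$. The densities $1+\eta N^{-s}(f-\int f)$ and $1+\eta N^{-s}\cos6\pi Nx_1$ belong to $\mathcal P_s$. For every list, the first has bias at least $\eta N^{-s}(c\Lambda-1)$ for all members at some point. The second has bias $\eta N^{-s}$ at the origin. Hence $\mathcal R_n\ge cN^{-s}\Lambda-C\sigma$, and it remains to show that $\mathcal R_n\ge c\sigma$.

Let $y_1,\ldots,y_K$, with $K=(2N+1)^d$, be the points of $(2N+1)^{-1}\mathbf Z^d$ on the torus. Put $\psi_j=(D_N(\cdot-y_j)-1)/(K-1)$. Then

$$|\psi_j|\le1,\qquad \int\psi_j=0,\qquad \int\psi_j^2=\frac1{K-1},\qquad \int\psi_i\psi_j<0\quad(i\ne j).$$

Let $p_j=1+\theta\psi_j$, where $\theta=c\sigma$ and $c$ is small. The $\chi^2$ divergence of the equal mixture of the $n$-sample laws of the $p_j$ from the uniform law is at most $K^{-1}\exp(n\theta^2/(K-1))\le K^{-1/2}$.

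Under $p_j$, the variables $Y_m=\hat p_m(y_j)-1-\theta$, for $N\le m\le2N$, are centered, and $\mathbf EY_N^2\le CN^d/n$. If $v=(2m+1)^d-(2m'+1)^d>0$, then $|D_m-D_{m'}|\le v$ and $\int(D_m-D_{m'})^2=v$. Therefore

$$\mathbf E(Y_m-Y_{m'})^4\le C(v^2/n^2+v^3/n^3)\le C\big(N^{d-1}(m-m')/n\big)^2.$$

Dyadic chaining gives $\mathbf E\max_m|Y_m|\le C(N^d/n)^{1/2}\le C\theta(\log N)^{-1/2}$. So the event

$$\Big\{\sup_x\min_{N\le m\le2N}|\hat p_m(x)-1|\ge\theta/2\Big\}$$

has probability near one under the mixture when $N$ is large. The same is then true under the uniform density, which belongs to $\mathcal P_s$. This proves Theorem 3.

## 5. Proof of Theorem 4

### 5.1. The Upper Bounds

Divide the torus into $\Delta_0=\{N|t|\le1\}$ and the shells $\Delta_j=\{2^{j-1}<N|t|\le2^j\}$. A shell is empty unless $2^j<N$.

**(5) Lemma.** *If the members of $M\subset[N,2N]$ are at least $w$ apart and $|g|\le1$, then*

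$$\Big(\sum_{m\in M}\Big|\int_{\Delta_j}gD_m\Big|^2\Big)^{1/2}\le C(j+1)^{d-1}(1+2^{-j}N/w)^{1/2}.$$

*Proof.* For $j=0$, each integral is bounded and $\#M\le1+N/w$. For $j\ge1$, put $\ell=2^j/N$. By symmetry it suffices to treat the part of $\Delta_j$ where $|t_1|=|t|$.

Fix the other coordinates. The integral in $t_1$ is $F(m)$, where

$$F(u)=\int G(t_1)\sin((2u+1)\pi t_1)\,dt_1,$$

and $G$ is supported in $[-\ell,\ell]$ with $|G|\le1/\ell$. Plancherel's theorem gives $\int F^2\le C/\ell$ and $\int F'^2\le C\ell$. As in Gallagher (1967), sum the inequality

$$F(m)^2\le w^{-1}\int_m^{m+w}F^2+2\int_m^{m+w}|FF'|$$

to get $\sum_MF(m)^2\le C(1+1/(w\ell))$. The other factors of $D_m$ are dominated by $\prod_{l\ge2}\min(5N,1/(2|t_l|))$, whose integral over $[-\ell,\ell]^{d-1}$ is at most $C(j+1)^{d-1}$. Minkowski's inequality completes the proof. ∎

To prove (d), subtract from $f$ its best approximation of degree $N$. It is then enough to bound $S_{m_i}f$ when $\|f\|\le1$. Write $S_mf(x)=a_m(x)+e_m(x)$, where $a_m(x)$ is the integral of $f(x-t)D_m(t)$ over $\Delta_0\cup\cdots\cup\Delta_J$. For a stratified list, Lemma 5 gives

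$$\Big(k^{-1}\sum_ia_{m_i}(x)^2\Big)^{1/2}\le C\sum_{j\le J}(j+1)^{d-1}(k^{-1/2}+2^{-j/2})\le C(1+J^d/\sqrt k).\tag{5.1}$$

With $J=\lceil\log_2N\rceil$ we have $e_m=0$, and the first assertion follows.

For general $J$, Lemma 5 with $w=1$ gives $\sum_{m=N}^{2N}e_m(x)^2\le CN2^{-J/2}$. Hence, for a random stratified list and fixed $x$,

$$\sum_i\mathbf P\{|e_{m_i}(x)|>1\}\le Ck2^{-J/2}.$$

These events are independent. The probability that at least $r=\lceil k/4\rceil$ of them occur is at most $(Ck2^{-J/2})^r/r!\le(C'2^{-J/2})^r$. Taking $J=\lceil C(1+k^{-1}\log N)\rceil$, with $C$ large, makes this at most $N^{-2-d(d+1)}$.

So, with probability at least $1-N^{-2}$, fewer than $k/4$ of the events occur at each point of a grid of mesh $N^{-d-1}$. By (5.1), fewer than $k/4$ of the $|a_{m_i}(x)|$ exceed $C\Lambda(N,k)$. Thus $\operatorname{med}_i|S_{m_i}f|\le C\Lambda(N,k)$ on the grid. Each $S_mf$ has Lipschitz constant at most $CN^{d+1}$, so the bound extends to every $x$. This proves (d).

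### 5.2. Defeating One List

On $(0,\infty)^d$ put $\Phi_\mu(t)=\prod_l\sin\mu t_l$ and $d\tau=\prod_l dt_l/t_l$. By the *variation* of a function we mean its largest total variation along a line parallel to an axis.

**(6) Lemma.** *Let $J\ge C$ be an integer and $k\le J^{2d}$. For any nonempty set $A$ of at most $k$ positive numbers there is a function $g$, with $|g|\le1$ and variation at most $2^J$, which vanishes outside $\bigcup_{\mu\in A}[1/\mu,2^J/\mu]^d$ and satisfies*

$$\Big|\int g\Phi_\nu\,d\tau\Big|\ge cJ^d/\sqrt k\quad\textit{whenever }|\log(\nu/\mu)|\le2^{-3J}\textit{ for some }\mu\in A.$$

No separation of the points of $A$ is assumed. We group nearby points into cells, and use fewer scales for the more crowded cells.

*Proof.* Put $\chi_\mu=\Phi_\mu1\{\mu|t|\le2^{2J}\}$ and $v_\mu(g)=\int g\chi_\mu\,d\tau$. Note that $\int\chi_\mu^2\,d\tau\le CJ^d$.

*Step 1. Cells.* Let $Q=16^{d+1}$ and $J_a=2^{-a}J$ for $a=0,1,\ldots$. Join $\mu,\mu'\in A$ when $|\log(\mu/\mu')|\le2^{-J_a}$, and call the connected components *$a$-clusters*. They become coarser as $a$ grows.

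For each $\mu$, take the largest $a$ such that its $a$-cluster has at least $Q^a$ points. Call this cluster a *cell of level $a$*. The cells partition $A$. Since $Q^a\le J^{2d}$, every level that occurs has $J_a\ge\sqrt J$.

The *territory* $\gamma^+$ of a cell $\gamma$ of level $a$ is the $(a+1)$-cluster containing it. Maximality of $a$ has two consequences. First,

$$\#\gamma^+<Q^{a+1}\le Q\,\#\gamma.$$

Second, a cell that meets $\gamma^+$ has level at most $a$, and its own territory lies in $\gamma^+$.

*Step 2. Test functions.* For a cell $\gamma$ of level $a$, choose $\mu_\gamma\in\gamma$ and set

$$\phi_\gamma(t)=\kappa_a^{-1}\Phi_{\mu_\gamma}(t)\,1\{2^{5J_a/8}\le\mu_\gamma t_l\le2^{7J_a/8}\text{ for all }l\}.$$

Here $\kappa_a\asymp J_a^d$ is chosen to make $v_{\mu_\gamma}(\phi_\gamma)=1$. Put $\varepsilon=Ck2^{-\sqrt J/8}$, which tends to zero faster than any power of $1/J$. We claim that

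$$|v_\mu(\phi_\gamma)|\le\varepsilon\quad\text{if }\mu\notin\gamma^+,\tag{5.2}$$

$$|v_\mu(\phi_\gamma)-v_{\mu'}(\phi_\gamma)|\le\varepsilon\quad\text{if }\mu,\mu'\text{ lie in one cell,}\tag{5.3}$$

$$\sum_{\gamma\text{ of level }a}\Big(\int h\phi_\gamma\,d\tau\Big)^2\le\frac{Q+1}{\kappa_a}\int h^2\,d\tau\quad\text{for all }h.\tag{5.4}$$

If $\mu\notin\gamma^+$, then $|\mu-\mu_\gamma|\ge\frac12\mu_\gamma2^{-J_a/2}$. Integration by parts bounds the integral of $t^{-1}\sin\mu t\,\sin\mu_\gamma t$, over any interval to the right of $2^{5J_a/8}/\mu_\gamma$, by $C2^{-J_a/8}$. This gives (5.2), and also (5.3) for cells outside $\gamma^+$.

For $\mu,\mu'$ in one cell inside $\gamma^+$, we have $|\log(\mu/\mu')|\le k2^{-J_a}$, and both are within a factor 2 of $\mu_\gamma$. So $|\chi_\mu-\chi_{\mu'}|\le Ck2^{-J_a/8}$ on the support of $\phi_\gamma$. Since $\int|\phi_\gamma|\,d\tau\le C$, (5.3) follows.

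For (5.4), consider the Gram matrix of the $\phi_\gamma$ of level $a$. In each row, at most $Q$ entries come from the same territory, and each is at most $1/\kappa_a$ in absolute value. The others are at most $\varepsilon/\kappa_a$, by the same integration by parts. So the matrix has norm at most $(Q+1)/\kappa_a$.

*Step 3. A random construction.* We proceed in stages $r=0,\ldots,R$, where $R=\lceil d\log_2J\rceil$. Start with $B_0=A$ and $g_{-1}=0$. Put $u_a=Q^{a/4}$ and $\sigma_{a,r}=96Q\,2^ru_a$. At stage $r$, draw new independent standard normal variables $\zeta_{\gamma,r}$ and form

$$F_{a,r}=\sigma_{a,r}\sum_{\gamma\subset B_r,\ \gamma\text{ of level }a}\zeta_{\gamma,r}\phi_\gamma.$$

Given the earlier stages, each value $F_{a,r}(t)$ is centered normal, with standard deviation at most

$$\theta_{a,r}=\sigma_{a,r}\kappa_a^{-1}(\#B_r/Q^a)^{1/2}.$$

Let $G_{a,r}$ be $F_{a,r}$ clipped at $\pm T(1+a+r)\theta_{a,r}$, where $T$ is a constant chosen below. Put $g_r=g_{r-1}+\sum_aG_{a,r}$.

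Call a cell $\gamma$ of level $a$ *safe* after stage $r$ if

$$\min_{\mu\in\gamma}|v_\mu(g_r)|\ge(1+2^{-r})u_a.$$

Let $B_{r+1}$ be the union of the territories of the unsafe cells. By Step 1, each $B_r$ is a union of cells and contains the territory of each of them.

*Step 4. Errors.* Condition on the earlier stages, and let $z=v_\mu(F_{a,r}-G_{a,r})$. This is an odd Lipschitz function of the normal variables. Its partial derivatives are $\sigma_{a,r}\int_\Omega\chi_\mu\phi_\gamma\,d\tau$, where $\Omega$ is the set on which clipping occurs. By (5.4),

$$|\nabla z|^2\le C\sigma_{a,r}^2\kappa_a^{-1}\int_\Omega\chi_\mu^2\,d\tau.$$

Write $\|\cdot\|_4$ for the $L^4$ norm of a random variable. The Gaussian Poincaré inequality $\operatorname{var}z\le\mathbf E|\nabla z|^2$, applied to $z$ and to $z^2$, gives

$$\|z\|_4^4\le\|\nabla z\|_4^4+4\|z\|_4^2\|\nabla z\|_4^2.$$

Hence $\|z\|_4\le3\|\nabla z\|_4$. Each $t$ lies in $\Omega$ with probability at most $2\exp(-T^2(1+a+r)^2/2)$, so Minkowski's inequality gives

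$$\|z\|_4\le C\sigma_{a,r}2^{ad/2}\exp(-T^2(1+a+r)^2/8).$$

Fix $T$, depending only on $d$, so that the sum of these bounds over $a$ is at most $4^{-r}/2$ for every $r$.

Let $F_r=\sum_aF_{a,r}$. Define $y_{\gamma,r}=v_{\mu_\gamma}(F_r)$ if $\gamma\subset B_r$, and $y_{\gamma,r}=0$ otherwise. For $\mu\in\gamma$, the difference $v_\mu(F_r)-y_{\gamma,r}$ is conditionally centered normal. By (5.3) in the first case and (5.2) in the second, its standard deviation is at most $C\varepsilon k2^R$. For large $J$, its $L^4$ norm is therefore at most $4^{-R}/2$. Altogether, for $\mu\in\gamma$,

$$v_\mu(g_r)-v_\mu(g_{r-1})=y_{\gamma,r}+z_{\mu,r},\qquad\|z_{\mu,r}\|_4\le4^{-r}.\tag{5.5}$$

*Step 5. All cells become safe.* For $\gamma$ of level $a$, put $Z_r=\max_{\mu\in\gamma}|z_{\mu,r}|/u_a$. Since $\#\gamma\le Qu_a^4$, we have $\mathbf EZ_r^4\le Q4^{-4r}$. By Markov's inequality, outside an event of probability at most $5Q16^{-r}$,

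$$Z_r\le2^{-r}\quad\text{and}\quad Z_0+\cdots+Z_r\le2^r.$$

Suppose these inequalities hold. If $\gamma\not\subset B_r$, then $\gamma$ was safe after stage $r-1$, and by (5.5) it stays safe. If $\gamma\subset B_r$ and $\gamma$ is unsafe after stage $r$, then

$$|y_{\gamma,0}+\cdots+y_{\gamma,r}|\le3\cdot2^ru_a.$$

Given the earlier stages, $y_{\gamma,r}$ is then normal with standard deviation at least $\sigma_{a,r}$. So the last display has conditional probability at most $1/(32Q)$. Using $\#\gamma^+\le Q\,\#\gamma$, we obtain

$$\mathbf E\,\#B_{r+1}\le\tfrac1{32}\mathbf E\,\#B_r+5Q^2k16^{-r}.$$

By induction, $\mathbf E\,\#B_r\le160Q^2k16^{-r}$. As $16^R\ge J^{4d}$, the set $B_{R+1}$ is empty with probability at least $3/4$ when $J$ is large.

The same bound gives $\mathbf E\theta_{a,r}\le C2^{-a-r}\sqrt k/J^d$. Summing the clipping levels shows that $\mathbf E\|g_R\|\le C\sqrt k/J^d$. Also, each $\phi_\gamma$ has variation at most $C2^{7J/8}$, and clipping does not increase variation. So the variation of $g_R$ has expectation at most $J^C2^{7J/8}$.

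Hence there is an outcome for which all cells are safe, $\|g_R\|\le C_1\sqrt k/J^d$, and the variation is at most $4J^C2^{7J/8}$. Put $g=g_RJ^d/(C_1\sqrt k)$. For large $J$ this has the required size, support and variation, and

$$|v_\mu(g)|\ge J^d/(C_1\sqrt k)\ge1/C_1\qquad(\mu\in A).$$

*Step 6. Nearby frequencies.* Let $|\log(\nu/\mu)|\le2^{-3J}$. We have

$$|\Phi_\nu-\Phi_\mu|\le\sum_l|\nu-\mu|\,t_l\prod_{l'\ne l}\min(1,2\mu t_{l'}).$$

The $\tau$-integral of this over $\{\mu|t|\le2^{2J}\}$ is at most $CJ^{d-1}2^{-J}$.

Split each remaining shell $\{2^{j-1}<\mu|t|\le2^j\}$, for $j>2J$, according to the largest coordinate. Integration by parts in that coordinate bounds the integral of $g\Phi_\nu$ over the shell by $C2^{J-j}j^{d-1}$. Thus

$$\Big|\int g\Phi_\nu\,d\tau-v_\mu(g)\Big|\le CJ^{d-1}2^{-J},$$

which is less than $1/(2C_1)$ for large $J$. ∎

When $\min A\ge N$ and $2^J\le N/4$, we transfer $g$ to the torus by setting

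$$h_A(t)=g(t)\prod_l\frac{\sin\pi t_l}{\pi t_l},$$

with $h_A=0$ off the support of $g$. Then $|h_A|\le1$, its variation is at most $2^{J+1}$, and

$$S_mh_A(0)=\pi^{-d}\int g\Phi_{(2m+1)\pi}\,d\tau.\tag{5.6}$$

It suffices to prove (a)–(c) with a measurable $f$ bounded by one. Indeed, convolution with the product de la Vallée-Poussin kernel of degree $2U$ leaves $S_mf$ unchanged for $m\le U$, and multiplies the norm by at most $3^d$. Moreover, $f=1$ settles (a) or (b) whenever $\Lambda$ or $\Lambda^*$ is below a given constant.

Part (b) now follows from (5.6), with $A=\{(2m+1)\pi:m\in M\}$ and $J=\lfloor\frac12\log_2N\rfloor$. Part (c) follows with $k=1$ and $A=\{(2N+1)\pi\}$.

### 5.3. Defeating All Lists at Once

To prove (a), we may assume that $\Lambda(N,k)$ exceeds a large constant. Then $N$ is large and $k\le(\log N)^{2d/(2d+1)}$. Put

$$J=\Big\lfloor\frac{\log_2N}{80k}\Big\rfloor,\qquad H=2^{4Jk}\le N^{1/20}.$$

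We have $J\ge c(\log N)^{1/(2d+1)}$ and $J^d/\sqrt k\ge c\Lambda(N,k)\ge1$, so Lemma 6 applies.

*Chains and paths.* Consider the net $\{\exp(i2^{-3J}):i\in\mathbf Z\}$. A *chain* is a nonempty set of at most $k$ net points whose consecutive ratios are at most $N$. The number of chains with least point in a given octave $[y,2y)$ is at most

$$2^{3J}(1+2^{3J}\log N)^{k-1}\le H.$$

A *path* is a sequence of chains $A_1,\ldots,A_q$, with $0\le q\le k$, such that $\min A_i>N\lambda_{i-1}$. Here $\lambda_i=\max A_i$ and $\lambda_0=1$.

*Placement.* Identify a real number $x$ with the diagonal point $(x,\ldots,x)$. We give each path a base point, starting with $0$ for the empty path.

Suppose a path of length $q<k$ has base point $x$, and put $\rho=N^{-1/2}/\lambda_q$. Its *children* are its extensions by one chain. Number them $j=1,2,\ldots$ in nondecreasing order of the least point $\mu_j$ of the new chain. Then $\mu_j\ge2^{j/H-1}N\lambda_q$.

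Give the $j$th child the base point $x+\rho/j$. Its *box* is the cube centered there with half-width $w_j=2^J/\mu_j$. We have

$$\sum_jj^2w_j/\rho\le C2^JH^3N^{-1/2}\le N^{-1/4}.\tag{5.7}$$

The center of the $j$th box is at least $\rho/2j^2$ from $x$ and from the other centers. So, by (5.7), in each coordinate this box is at least $\rho/4j^2$ from $x$ and from the other children's boxes.

All these boxes lie within $2\rho$ of $x$, and $2\rho<1/\lambda_q$. For $q\ge1$ they therefore lie inside the parent's box, and they miss the support of $h_{A_q}(\cdot-x)$, which is also inside the parent's box.

Define $f$ as the sum, over all nonempty paths, of $h_{A_q}$ translated to the base point of the path. The supports are disjoint, so $|f|\le1$.

*Evaluation.* Let $M$ be any list of at most $k$ integers, all at least $N$. Round the numbers $(2m+1)\pi$ to the net, and split the resulting set wherever a consecutive ratio exceeds $N$. This yields a path $A_1,\ldots,A_q$.

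Let $x_i$ be the base point of its initial segment of length $i$. Put $x=x_q$ and $h_i=h_{A_i}(\cdot-x_i)$. Then

$$0\le x-x_i\le2N^{-1/2}/\lambda_i,\qquad \lambda_i\le N^k\min A_i.$$

Fix $m\in M$, and suppose it was rounded into $A_i$. Then $\frac1{20}\min A_i\le m\le\lambda_i$. We estimate four contributions to $S_mf(x)$.

First, $f-\sum_{i'}h_{i'}$ is supported in the boxes of those children of initial segments which are not themselves initial segments. For such a child, with number $j$, the point $x$ is either the parent's base point or in a sibling's box. Its box therefore contributes at most $(4j^2w_j/\rho)^d$. By (5.7), the total is at most $4(k+1)N^{-1/4}$.

Second, the $h_{i'}$ with $i'>i$ are all supported in one cube of half-width at most $2^J/(N\lambda_i)$. Since $|D_m|\le(3m)^d$, they contribute at most $(6\cdot2^J/N)^d$.

Third, let $i'<i$. On the support of $h_{i'}$, each coordinate of $y-x$ lies between $1/(2\lambda_{i'})$ and $2^JN^k/\lambda_{i'}$. Integrate by parts in the first coordinate, and take absolute values in the others. This gives

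$$|S_mh_{i'}(x)|\le C2^J(\lambda_{i'}/m)(k\log N)^{d-1}\le C2^JN^{-1}(k\log N)^{d-1}.$$

Fourth, $h_i$ is supported in a cube of side at most $2^JN^k/m$, so $\|S_mh_i\|\le C(k\log N)^d$. Bernstein's inequality for derivatives of trigonometric polynomials gives

$$|S_mh_i(x)-S_mh_i(x_i)|\le Cm|x-x_i|(k\log N)^d\le CN^{-1/2}(k\log N)^d.$$

For large $N$ these errors add up to less than one. By Lemma 6 and (5.6), $|S_mh_i(x_i)|\ge cJ^d/\sqrt k$. Hence, at the single point $x$,

$$\min_{m\in M}|S_mf(x)|\ge cJ^d/\sqrt k-1\ge c'\Lambda(N,k).$$

This proves (a), and completes the proof of Theorem 4. ∎

*Remark.* Nolan and Marron work with symmetric densities in one dimension, and Theorem 1 remains true within that class. Before smoothing, our nonconstant examples and their points of evaluation lie within $2N^{-1/2}$ of the origin. Translate an example by $1/4$ and add its reflection. For large $N$, the reflection changes the relevant partial sums by a bounded amount, and the argument of Sect. 4.3 applies with symmetric $q$.
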